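\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\opt}{\textsc{Opt}}

\title{The Optimal Competitive Ratio of Non-Preemptive\\ QoS Switches via Performance Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quality-of-service switch has $m$ input queues of capacity $B$ and one output port. Packets with values in $[1,\alpha]$ arrive online, and in the non-preemptive model an accepted packet can never be dropped. Work from 2003 places the optimal competitive ratio for large buffers between $\ln\alpha+1$ and $2\ln\alpha+4$. We determine this ratio. As $B\to\infty$, with no restriction on $m$, it tends to the root $c$ of
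\[
\ln\frac{c}{c-1}+\frac{\ln\alpha}{c-1}=1,
\]
for both deterministic and randomized algorithms. We obtain the corresponding limit for every set of packet values. For two values its worst case is $\sqrt e/(\sqrt e-1)\approx2.541$, where the earlier bounds were $2$ and $3.177$. For a single queue the deterministic limit is $\ln\alpha+1$, which closes the gap left by Andelman and Mansour. Our approach is based on {\em performance profiles}, which were introduced for learning-augmented one-way trading. We treat each buffer position as a trader, and characterize the value-dependent guarantees that a switch can offer by a single integral.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Buffer management is one of the classic applications of competitive analysis; see the survey~\cite{goldwasser}. Packets reach a switch faster than it can forward them, its memory is limited, and some packets must be lost. In a network that supports {\em quality of service} (QoS), packets have different values, and the goal is to maximize the total value forwarded.

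We study the multi-queue switch of Azar and Richter~\cite{AR} in its {\em non-preemptive} form. There are $m$ queues, each with room for $B$ packets, and the values lie in $[1,\alpha]$. An algorithm makes two kinds of decisions. In {\em admission}, it irrevocably accepts or rejects each arriving packet. In {\em scheduling}, it chooses the one queue that may use the output port in each time step.

Each kind of decision is fairly well understood in isolation. If all values are equal, only scheduling matters, and the optimal ratio for many queues and sufficiently large buffers is $e/(e-1)$~\cite{AL,bienkowski}. If there is one queue, only admission matters, and the optimal deterministic ratio lies between $\ln\alpha+1$~\cite{AMZ} and $\ln\alpha+2+O(\ln^2\alpha/B)$~\cite{AM}. Much less is known when both are present. The reduction of~\cite{AR} turns a single-queue policy into a switch policy and doubles its ratio, which gives $2\ln\alpha+4$ for large $B$. For two values $\{1,\alpha\}$, Kobayashi, Miyazaki and Okabe~\cite{KMO} refined the reduction and obtained $3.177$ for large $B$, whereas the lower bounds tend to $2$ as $\alpha$ grows~\cite{AMZ,IN}. To our knowledge, these are the best bounds to date.

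We close these gaps with an idea from a different setting. In their work on one-way trading with predictions, Angelopoulos, D\"urr, Elenter and Lefki~\cite{ADEL} replace the competitive ratio by a {\em profile}, which prescribes a ratio for each value of the maximum exchange rate. They make every constraint of the profile tight, and so obtain the threshold function that spends the least budget. The profile is feasible exactly when this least utilization is at most one. We show that a test of the same kind is exact for a switch, although there the budget is spread over many queues and is replenished over time by the algorithm's own choices.

\subsection{Contribution}

In Section~\ref{sec:profiles} we define profiles for switches and state our main results. Theorem~\ref{thm:feasible} characterizes the profiles that can be respected when packets may be split. Theorem~\ref{thm:main} gives the optimal large-buffer ratio in the standard model, in which they may not, for every set of values. For the set $[1,\alpha]$ this ratio is always smaller than $\ln\alpha+2$. Thus the factor of two in the known upper bound is unnecessary: passing from one queue to many costs an additive term between $1/(e-1)$ and $1$.

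In Section~\ref{sec:algorithms} we give the fractional algorithm and the matching lower bound. The lower bound applies to randomized algorithms and to every buffer size.

In Section~\ref{sec:deterministic} we turn any fractional algorithm into a deterministic one, losing a factor $1+O(\sqrt{\ln(1+\alpha)/B})$ that does not depend on $m$. This appears to be new even for equal values, where the deterministic ratio $e/(e-1)+o(1)$ of~\cite{AL} requires $B/\log m\to\infty$. We also give bounds for every fixed $B$, which are close but do not coincide. Section~\ref{sec:numerical} compares our results numerically with the earlier ones.

The main technical point is the price of time. In one-way trading, spending budget has a single cost: the budget is no longer available for better rates. In a switch there is a second cost. An accepted packet later occupies the output port for one step, and during this step the adversary can make room in a queue in which the online algorithm is congested. This adds one term to the differential equation of the threshold function. Our lower bound shows that, with enough queues, the adversary can collect this term in full.

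\medskip\noindent
{\bf Related work}.
The non-preemptive queue was introduced by Aiello {\em et al.}~\cite{AMRR}. Andelman, Mansour and Zhu~\cite{AMZ} found its large-buffer ratio $2-1/\alpha$ for two values. Andelman and Mansour~\cite{AM} showed that, for large $\alpha$, their bound $\ln\alpha+2$ is essentially optimal among policies that see only the queue length and the arriving value. Our single-queue algorithm keeps more state.

For equal values and many queues, Azar and Richter~\cite{AR} gave a randomized algorithm of ratio $e/(e-1)$, and Albers and Schmidt~\cite{AS} a deterministic one of ratio $17/9$ for $B\geq2$. Our fractional algorithm extends the water-level approach of Azar and Litichevskey~\cite{AL}. Our lower bound extends that of Bienkowski~\cite{bienkowski}, and shares with it the idea of attacking heavily loaded queues in groups of different sizes.

Threshold rules are standard in one-way trading~\cite{EFKT}, online knapsack~\cite{ZCL} and booking problems~\cite{BQ}. Ma and Simchi-Levi~\cite{MS} use a related differential equation to obtain tight ratios for online matching with any set of prices; their inventory is never replenished. Exponential prices, as in our rounding, go back to work on online routing~\cite{AAP}.

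\section{Preliminaries}
\label{sec:prelim}

The parameters $m$, $B$ and the set $V$ of possible values are known in advance, and $\{1,\alpha\}\subseteq V\subseteq[1,\alpha]$. The queues are initially empty. An input $\sigma$ is a finite sequence of events of two types, which are revealed one at a time.
\begin{itemize}
\item At an {\em arrival} $(i,v)$, a packet of value $v\in V$ is offered to queue $i$. It must be accepted or rejected at once, and it can be accepted only if the queue holds fewer than $B$ packets.
\item At a {\em send}, the algorithm may transmit the first packet of one queue.
\end{itemize}
The queues are drained after the last event. Hence the {\em profit} $A(\sigma)$ of an algorithm $A$ is the total value it accepts. A set of packets is {\em schedulable} if some offline algorithm accepts all of them, and $\opt(\sigma)$ is the largest value of a schedulable set. We call $A$ {\em $c$-competitive} if $A(\sigma)\geq\opt(\sigma)/c-b$ for all $\sigma$, where $b$ does not depend on $\sigma$. For randomized algorithms we use the expected profit against an oblivious adversary. Our upper bounds hold with $b=0$, and our lower bounds allow any $b$.

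A {\em fractional} algorithm is a deterministic online algorithm that may accept any fraction $a\in[0,1]$ of a packet of value $v$, for a profit of $av$. At a send it removes a total amount of at most $1$ from the queues. The load of each queue must remain in $[0,B]$.

\begin{remark}
\label{rmk:fractional}
Every randomized algorithm defines a fractional one with the same profit. The latter accepts a fraction of each packet equal to its probability of acceptance, and removes from each queue the probability that this queue transmits. Lower bounds for fractional algorithms therefore apply to randomized ones.
\end{remark}

We write $x^+=\max\{x,0\}$, and $\nu(y)=\inf\{v\in V:v>y\}$ for $0\leq y<\alpha$.

\section{Performance Profiles and the Optimal Ratio}
\label{sec:profiles}

We first adapt the concept of a profile from~\cite{ADEL}. In a switch, it is natural to prescribe one ratio for each class of service.

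\begin{definition}
A {\em profile} is a function $F:V\to[1,\infty)$. The {\em target} of a packet of value $v$ is $g(v)=v/F(v)$, and the target $g(S)$ of a set $S$ of packets is the sum of their targets. An algorithm $A$ {\em respects} $F$ if there is a constant $b$ such that $A(\sigma)\geq g(S)-b$ for every input $\sigma$ and every schedulable set $S$ of $\sigma$.
\end{definition}

Respecting the constant profile $F\equiv c$ is the same as being $c$-competitive. The next definition has a parameter $\kappa$, which is $1$ for a general switch and $0$ for a single queue.

\begin{definition}
\label{def:utilization}
Let $\gamma=\sup_{v\in V}g(v)$, and let $\theta(x)=\inf\{v\in V:g(v)>x\}$ for $0\leq x<\gamma$. For $\kappa\in\{0,1\}$, the {\em utilization function} of $F$ is
\[
U_\kappa(x)=\int_0^x\frac{dy}{\theta(y)-\kappa y},\qquad 0\leq x\leq\gamma .
\]
\end{definition}

Informally, $\theta(x)$ is the cheapest value whose target exceeds $x$. Since $g(v)\leq v$, we have $\theta(x)\geq x$, and we read $1/0$ as $\infty$. The following characterization is a consequence of Theorems~\ref{thm:upper} and~\ref{thm:lower} below.

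\begin{theorem}
\label{thm:feasible}
Fix any $B\geq1$ and any profile $F$. There is a fractional algorithm that respects $F$ for every number of queues if and only if $U_1(\gamma)\leq1$. There is one for a single queue if and only if $U_0(\gamma)\leq1$.
\end{theorem}

For example, let $V=\{v_1<\dots<v_l\}$ have non-decreasing targets $g_i<v_i$, and put $g_0=0$. The condition for a general switch is then
\[
\prod_{i=1}^l\frac{v_i-g_{i-1}}{v_i-g_i}\leq e,
\]
which can be checked with $O(l)$ arithmetic operations.

Constant profiles lead to two numbers, $c^*(V)>1$ and $r^*(V)$, defined by
\begin{equation}
\label{eq:cstar}
\int_0^\alpha\frac{dy}{c^*(V)\,\nu(y)-y}=1
\qquad\text{and}\qquad
r^*(V)=\int_0^\alpha\frac{dy}{\nu(y)} .
\end{equation}
We now state our main result, which concerns the standard model with indivisible packets.

\begin{theorem}[Appendix~\ref{app:profiles}]
\label{thm:main}
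Let $\varepsilon=\sqrt{\ln(1+\alpha)/B}$.
\begin{enumerate}
\item[(i)] If $\varepsilon\leq1/2$, then for every $m$ there is a deterministic $(1+10\varepsilon)\,c^*(V)$-competitive algorithm.
\item[(ii)] For every $c<c^*(V)$ there is an $m_0$ such that, for all $m\geq m_0$ and all $B$, no randomized algorithm is $c$-competitive.
\item[(iii)] Let $m=1$. If $\varepsilon\leq1/2$, there is a deterministic $(1+10\varepsilon)\,r^*(V)$-competitive algorithm. For every $B$, no randomized algorithm has a ratio below $r^*(V)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Appendix~\ref{app:profiles}]
\label{cor:values}
As $B\to\infty$, the optimal deterministic and randomized ratios have the following common limits. In (a) and (b) we take the worst case over $m$.
\begin{enumerate}
\item[(a)] For $V=[1,\alpha]$, the limit is the root $c^*$ of $\ln\frac c{c-1}+\frac{\ln\alpha}{c-1}=1$. As $\alpha$ goes from $1$ to $\infty$, the difference $c^*-\ln\alpha$ increases from $e/(e-1)$ to $2$.
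\item[(b)] For $V=\{1,\alpha\}$, the limit is the root $c^*>1$ of $c\,(c-1/\alpha)=e\,(c-1)^2$. It increases with $\alpha$ from $e/(e-1)$ to $\sqrt e/(\sqrt e-1)$.
\item[(c)] For $V=[1,\alpha]$ and a single queue, the limit is $\ln\alpha+1$.
\end{enumerate}
\end{corollary}

The lower bound in (c) is due to~\cite{AMZ}; our contribution there is the deterministic algorithm.

\section{Profile-Based Algorithms}
\label{sec:algorithms}

We divide each queue into $B$ {\em slots} of unit capacity, and let each slot act as a one-way trader. A slot has a {\em utilization} $z\in[0,1]$ and a {\em price} $\Phi(z)$, where the threshold function $\Phi$ is increasing and $\Phi(0)=0$. The load of a queue is the total utilization of its slots. An arriving packet goes to the cheapest slot of its queue, which accepts just enough of it to raise its price to the target of the packet.

To motivate the choice of $\Phi$, suppose that a packet of value $v$ raises a slot from $z$ to $z'$. The profit $v(z'-z)$ must pay for the rise in price, since the slot will now refuse packets that the adversary may accept. In a general switch it must also pay for the time needed to drain the slot. While the algorithm drains at utilization $u$, the adversary gains free space that is worth up to $\Phi(u)$ per unit. Writing $\Psi(z)=\int_0^z\Phi(u)\,du$, we arrive at two constraints.
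\begin{flalign*}
&[v] && \Phi(z')-\Phi(z)+\kappa\big(\Psi(z')-\Psi(z)\big)\leq v\,(z'-z)\quad\text{if $z\leq z'$ and $\Phi(z')\leq g(v)$.} &&\\
&[\mathrm u] && \text{$\Phi$ reaches $\gamma$ at a utilization of at most $1$.} &&
\end{flalign*}
Following~\cite{ADEL}, we minimize the utilization by making the first family of constraints tight. This gives $\Phi'=\theta(\Phi)-\kappa\Phi$, so we {\em define} $\Phi$ as the inverse of $U_\kappa$.

\begin{lemma}[Appendix~\ref{app:algorithms}]
\label{lem:tight}
Suppose that $U_\kappa(\gamma)<\infty$. Then $\Phi=U_\kappa^{-1}$ is increasing and $\alpha$-Lipschitz, and for $0\leq z\leq z'\leq U_\kappa(\gamma)$,
\begin{equation}
\label{eq:tight}
\Phi(z')-\Phi(z)+\kappa\big(\Psi(z')-\Psi(z)\big)=\int_z^{z'}\theta(\Phi(u))\,du .
\end{equation}
\end{lemma}

\begin{algorithm}[ht]
\caption{{\sc Slots}, for a profile with $U_\kappa(\gamma)\leq1$ (the choice $\kappa=0$ requires $m=1$)}
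\label{alg:slots}
\begin{algorithmic}[1]
\State $z_s\gets0$ for each of the $mB$ slots $s$
\For{each event}
  \If{it is an arrival $(i,v)$}
    \State let $s$ be a slot of queue $i$ with the least utilization
    \State accept the fraction $a=(U_\kappa(g(v))-z_s)^+$, and set $z_s\gets z_s+a$
  \ElsIf{$\kappa=1$}
    \State let $\lambda\geq0$ be the least number with $\sum_s(z_s-\lambda)^+\leq1$, summing over all $mB$ slots
    \State $z_s\gets\min\{z_s,\lambda\}$ for every slot $s$
  \Else
    \State $z_s\gets0$ for one slot $s$ with the greatest utilization
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:slots} states the resulting policy. In a general switch, a send lowers the highest slots to a common level, because the algorithm does not know where the adversary is making room. With one queue it does know, and it answers by emptying a whole slot. This is why the term $\Psi$ is not needed when $m=1$.

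\begin{theorem}[Appendix~\ref{app:algorithms}]
\label{thm:upper}
Suppose that $U_\kappa(\gamma)\leq1$, and that $m=1$ if $\kappa=0$. Then {\sc Slots} is a fractional algorithm that respects $F$ with $b=0$.
\end{theorem}

No algorithm, whether or not it uses slots and thresholds, can respect any other profile.

\begin{theorem}[Appendix~\ref{app:algorithms}]
\label{thm:lower}
If $U_1(\gamma)>1$, there is an $m_0$ such that, for all $m\geq m_0$ and all $B$, no fractional algorithm respects $F$. If $U_0(\gamma)>1$, the same holds with $m_0=1$.
\end{theorem}

We give some intuition for the lower bound. The adversary waits for $kB$ sends, during which it empties $k$ queues in which the algorithm remains heavily loaded. It then offers packets of increasing values to these queues. The difficulty is that the algorithm may spend the waiting time on queues that are much fuller than those attacked afterwards. The adversary therefore chooses $k$ from a geometric scale. It takes $k$ much smaller than the number of queues above some load, and much larger than the number of queues above a slightly higher load. The algorithm can then neither relieve the first group nor gain much from the second.

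\section{Deterministic Algorithms}
\label{sec:deterministic}

We now return to indivisible packets. The rounding in~\cite{AL} follows a fractional schedule using about $\ln m$ additional positions per queue. We avoid the dependence on $m$ by letting a queue that lags behind the fractional schedule become more selective, according to a second threshold function.

Let $A$ be a fractional algorithm, let $\varepsilon=\sqrt{\ln(1+\alpha)/B}$, and put $\pi(d)=(e^{\varepsilon d}-1)^+$. The algorithm {\sc Round}$(A)$ simulates $A$. If its own queue $i$ holds $n_i$ packets and the load of that queue in $A$ is $y_i$, the {\em excess} of the queue is $d_i=n_i-(1-\varepsilon)y_i$.

\begin{algorithm}[ht]
\caption{{\sc Round}$(A)$}
\begin{algorithmic}[1]
\For{each event}
  \State let $A$ process the event, and update the excesses
  \If{the event is an arrival $(i,v)$}
    \State accept the packet if and only if $v>\pi(d_i)$
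  \ElsIf{$\max_i d_i>0$}
    \State transmit from a queue with the greatest excess
  \Else
    \State transmit from any non-empty queue, if there is one
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Appendix~\ref{app:deterministic}]
\label{thm:round}
If $\varepsilon\leq1/2$, then $R=\textsc{Round}(A)$ is a valid deterministic algorithm, and $A(\sigma)\leq(1+10\varepsilon)R(\sigma)$ for every input $\sigma$.
\end{theorem}

For small buffers, indivisibility is costly even within a single burst of arrivals. We measure this cost by a discrete version of the utilization test. Given $c>0$, let $x_0=0$ and, as long as $x_n<\alpha$, let
\begin{equation}
\label{eq:discrete}
x_{n+1}=x_n+\frac cB\,\nu(x_n).
\end{equation}
Call $c$ {\em sufficient} if $x_n\geq\alpha$ for some $n\leq B$. For example, $c=\alpha$ is sufficient. Let $s_B$ be the infimum of the sufficient values.

\begin{theorem}[Appendix~\ref{app:deterministic}]
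\label{thm:small}
For all $m$, $B$ and $V$, the optimal deterministic ratio lies between $s_B$ and $(1+1/B)\,s_B+1$. If $V=[1,\alpha]$ and $B>2+\frac12\ln\alpha$, then
\[
s_B\leq(1+\ln\alpha)\,\frac{B}{B-2-\frac12\ln\alpha}.
\]
\end{theorem}

\begin{remark}
For $B\geq4+\ln\alpha$, this gives the ratio $\ln\alpha+2+O((1+\ln\alpha)^2/B)$. Thus the guarantee obtained in~\cite{AM} for one queue holds for any number of queues.
\end{remark}

\section{Numerical evaluation}
\label{sec:numerical}

Table~\ref{tab:values} evaluates Corollary~\ref{cor:values} and the earlier bounds for deterministic algorithms with many queues and large buffers. In each case the optimal ratio lies strictly between the earlier bounds, so both a better algorithm and a better adversary were needed.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Values $V$ & Earlier lower bound & Optimal ratio $c^*(V)$ & Earlier upper bound\\
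\midrule
$\{1,10\}$ & $1.95$ \cite{IN} & $2.46$ & $3.17$ \cite{KMO}\\
$\{1,100\}$ & $1.99$ \cite{IN} & $2.53$ & $3.17$ \cite{KMO}\\
$[1,10]$ & $3.30$ \cite{AMZ} & $4.17$ & $8.61$ \cite{AR,AM}\\
$[1,100]$ & $5.61$ \cite{AMZ} & $6.52$ & $13.21$ \cite{AR,AM}\\
\bottomrule
\end{tabular}
\caption{Competitive ratios for large buffers, rounded to two decimals.}
\label{tab:values}
\end{table}

\section{Discussion}

The least-utilization test of~\cite{ADEL} remains exact for a system whose capacity is reused indefinitely, and the whole effect of scheduling is the term $-\kappa y$ in Definition~\ref{def:utilization}. Since the test covers all profiles, an operator with a forecast of the traffic can favor the predicted classes and compute exactly what this costs the others.

Our ratios are exact for fractional algorithms at every $B$, and for indivisible packets in the limit $B\to\infty$. We do not determine the exact ratio for indivisible packets at a fixed $B$, or for a fixed number $m\geq2$ of queues. In particular, it remains open whether a randomized algorithm attains $c^*(V)$ for every $B$, as is the case for equal values.

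\appendix
\bigskip\noindent{\Large\bf Appendix}

\section{Details from Section~\ref{sec:profiles}}
\label{app:profiles}

We first check that $c^*(V)$ is well defined. For $c>1$ let $I(c)=\int_0^\alpha dy/(c\,\nu(y)-y)$. Since $\nu(y)\geq\max\{1,y\}$, the integrand is at most $1/(c-1)$. Hence $I$ is finite, continuous and strictly decreasing, and it tends to $0$ as $c\to\infty$. The interval $[0,1)$ contributes $\ln\frac c{c-1}$, so $I(c)\to\infty$ as $c\to1$. Thus $I(c)=1$ has a unique root.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $F\equiv c$ we have $\gamma=\alpha/c$ and $\theta(x)=\nu(cx)$. The substitution $y=cx$ gives $U_1(\gamma)=I(c)$ and $U_0(\gamma)=r^*(V)/c$. By Theorem~\ref{thm:upper}, there is a $c^*(V)$-competitive fractional algorithm for every $m$, and an $r^*(V)$-competitive one for $m=1$. Applying Theorem~\ref{thm:round} to them gives the upper bounds. No ratio below $1$ is possible, and for $c\geq1$ the lower bounds follow from Theorem~\ref{thm:lower} and Remark~\ref{rmk:fractional}.
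\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
By Theorem~\ref{thm:main}, it suffices to evaluate~\eqref{eq:cstar}. For $V=[1,\alpha]$ we have $\nu(y)=\max\{1,y\}$, so $r^*=1+\ln\alpha$ and $I(c)=\ln\frac c{c-1}+\frac{\ln\alpha}{c-1}$. With $t=c^*-1$, the equation $I(c^*)=1$ reads
\[
c^*-\ln\alpha=1+t\ln(1+1/t).
\]
As $\alpha$ grows, $t$ increases from $1/(e-1)$ to $\infty$, and $t\ln(1+1/t)$ increases from $1/(e-1)$ to $1$. This proves (a) and (c). For $V=\{1,\alpha\}$ we have $I(c)=\ln\frac c{c-1}+\ln\frac{c-1/\alpha}{c-1}$. This expression increases with $\alpha$ to $2\ln\frac c{c-1}$, which proves (b).
\end{proof}

\section{Details from Section~\ref{sec:algorithms}}
\label{app:algorithms}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
The function $U_\kappa$ is absolutely continuous, with derivative $1/(\theta(x)-\kappa x)\geq1/\alpha$ almost everywhere. Its inverse is therefore increasing and $\alpha$-Lipschitz. Substituting $u=U_\kappa(x)$ gives
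\[
\int_z^{z'}\big(\theta(\Phi(u))-\kappa\Phi(u)\big)\,du=\int_{\Phi(z)}^{\Phi(z')}dx,
\]
which is~\eqref{eq:tight}. The argument applies to any non-empty set of values in $[1,\alpha]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every utilization stays in $[0,U_\kappa(\gamma)]\subseteq[0,1]$. Hence accepted fractions are at most $1$, loads are at most $B$, and a send removes at most $1$. So {\sc Slots} is a fractional algorithm.

Fix a schedulable set $S$ and an offline algorithm $O$ that accepts exactly $S$. At any moment, let $f_i\in\{0,\dots,B\}$ be the number of free positions in queue $i$ of $O$. Let $L_i$ be the least total price of $f_i$ distinct slots in queue $i$ of {\sc Slots}. We use the potential
\[
P=\sum_{i=1}^mL_i+\kappa\sum_s\Psi(z_s).
\]
It is initially zero and never negative. Let $T$ be the total target of the packets accepted by $O$ so far. It suffices to show that, at each event, $T+P$ grows by at most the profit of {\sc Slots}.

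\smallskip\noindent
{\em Arrival $(i,v)$.} Let the chosen slot $s$ go from $z$ to $z'\geq z$, and let
\[
D=\Phi(z')-\Phi(z)=(g(v)-\Phi(z))^+.
\]
If $O$ rejects the packet, then $T$ is unchanged and $L_i$ grows by at most $D$. If $O$ accepts it, then $f_i\geq1$ before the event. Since $s$ was a cheapest slot, some set attaining $L_i$ contained $s$. Removing $s$ from this set shows that $L_i$ drops by at least $\Phi(z)$, while $T$ grows by $g(v)$. In both cases $T+L_i$ grows by at most $D$. By~\eqref{eq:tight}, $T+P$ grows by at most
\[
\int_z^{z'}\theta(\Phi(u))\,du\leq v\,(z'-z).
\]
The inequality holds because for $z\leq u<z'$ we have $\Phi(u)<g(v)$, and so $\theta(\Phi(u))\leq v$. The right-hand side is the profit of {\sc Slots}.

\smallskip\noindent
{\em Send, $\kappa=1$.} Let {\sc Slots} move first. No $L_i$ grows. If $\lambda>0$, exactly one unit is removed, all of it at utilizations at least $\lambda$, so $\sum_s\Psi(z_s)$ drops by at least $\Phi(\lambda)$. This also holds if $\lambda=0$, since $\Phi(0)=0$. Now $O$ increases at most one $f_i$ by one. Every price is at most $\Phi(\lambda)$ at this point, so $L_i$ grows by at most $\Phi(\lambda)$. Hence $P$ does not grow.

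\smallskip\noindent
{\em Send, $\kappa=0$ and $m=1$.} If $f_1$ is unchanged, then $L_1$ does not grow. Otherwise $f_1<B$ before the event, so some set attaining $L_1$ avoids the most expensive slot that {\sc Slots} empties. Adding this slot, whose price is now zero, gives a set of $f_1+1$ slots with the same total price. Again $P$ does not grow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kappa\in\{0,1\}$ satisfy $U_\kappa(\gamma)>1$. It suffices to treat $m=m_0$, since the adversary can ignore further queues.

\smallskip\noindent
{\em Step 1: finitely many values, with slack.}
Choose a countable dense subset of the graph $\{(v,g(v)):v\in V\}$, and let $W_2\subseteq W_3\subseteq\cdots$ be non-empty finite sets that exhaust its first coordinates. For $0\leq x<\gamma$ put
\[
\theta_n(x)=\min\{v\in W_n:(1-1/n)\,g(v)>x\},\qquad\min\emptyset=\infty .
\]
Then $\theta_n(x)\geq\theta(x)$, and $\theta_n(x)$ is non-increasing in $n$. If $g(v)>x$, the dense subset contains values $v'$ arbitrarily close to $v$ with $g(v')>x$, and each of them qualifies for large $n$. Hence $\theta_n(x)\to\theta(x)$. By monotone convergence, there is an $n$ with $\int_0^\gamma dx/(\theta_n(x)-\kappa x)>1$.

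Fix this $n$. Write $\delta=1/n$, $W=W_n=\{v_1<\dots<v_l\}$ and $h=(1-\delta)g$. For the rest of the proof, $\theta$, $U_\kappa$, $\Phi$ and $\Psi$ refer to the values $W$ and the targets $h$. For $x<\max_Wh$ we have $x<h(\theta(x))\leq(1-\delta)\theta(x)$, so $\theta(x)-\kappa x\geq\delta$. Thus $1<U_\kappa(\max_Wh)<\infty$. Lemma~\ref{lem:tight} therefore applies on all of $[0,1]$, and
\[
\Psi(1)\leq\Phi(1)<\max_Wh\leq\alpha .
\]

Fix a fractional algorithm $A$, and let $z_i\in[0,1]$ be its load in queue $i$ divided by $B$. Since $A$ is deterministic, we may build the input while observing these numbers.

\smallskip\noindent
{\em Step 2: probing a queue.}
A {\em probe} of queue $i$ offers it a batch of $B$ packets of value $v_1$, then a batch of $B$ packets of value $v_2$, and so on, with no sends in between. It stops after the first batch whose value $v$ satisfies $\Phi(z_i)\leq h(v)$ at the end of that batch. We call this $v$ the {\em final value}. The probe does stop, because $\Phi(1)<\max_Wh$.

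Let the probe raise $z_i$ from $z$ to $z'$. While batch $j$ is offered, we have $\Phi(z_i)>h(v_{j'})$ for all $j'<j$, and hence $\theta(\Phi(z_i))\geq v_j$. So the profit of $A$ in the probe is at most $B\int_z^{z'}\theta(\Phi(u))\,du$. By~\eqref{eq:tight} and the stopping rule,
\begin{equation}
\label{eq:probe}
\frac{\text{profit of $A$ in the probe}}{B}\leq h(v)-\Phi(z)+\kappa\big(\Psi(z')-\Psi(z)\big).
\end{equation}

If $\kappa=0$, we alternate probes of one queue with groups of $B$ sends. The last batches of the probes form a schedulable set $S$, and~\eqref{eq:probe} gives $A(\sigma)\leq(1-\delta)g(S)$. Since $g(S)$ grows without bound, $A$ does not respect $F$. From now on let $\kappa=1$.

\smallskip\noindent
{\em Step 3: the phases.}
Let $\mu=\min_Wg>0$, fix an integer $N\geq6\alpha/(\delta\mu)$, and set
\[
k_j=\big(N(N+1)\big)^{N-j}\quad(0\leq j\leq N),\qquad m=m_0=(N+1)k_0 .
\]
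These numbers do not depend on $B$ or on $A$. The input consists of phases, each of the following form.
\begin{enumerate}
\item Let $j\in\{0,\dots,N\}$ be the largest index such that at least $(N+1)k_j$ queues have $z_i\geq j/N$. The index $0$ always qualifies. Put $k=k_j$.
\item Issue $kB$ sends.
\item Choose $k$ distinct queues that now have $z_i\geq(j-1)/N$, and probe each of them.
\end{enumerate}
The sends decrease $\sum_iz_i$ by at most $k$, so at most $Nk$ queues lose more than $1/N$. Hence the $k$ queues required in the last item exist.

The last batches of all probes form a schedulable set $S$. Indeed, an offline algorithm can use the $kB$ sends of a phase to empty the $k$ queues that are about to be probed, and then accept only the last batch in each of them.

\smallskip\noindent
{\em Step 4: the profit in a phase.}
Let $Q=\sum_i\Psi(z_i)$, so that $0\leq Q\leq m\alpha$. Consider a phase with index $j$, and put $p=\Phi(j/N)$.

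We first bound the drop of $Q$ during the sends. At the start of the phase, at most $k/N$ queues have $z_i\geq(j+1)/N$. For $j=N$ there are none, and for $j<N$ the maximality of $j$ bounds their number by $(N+1)k_{j+1}=k/N$. Each of them contributes at most $\Psi(1)\leq\alpha$ to the drop. Every other queue has $\Phi(z_i)\leq p+\alpha/N$, since $\Phi$ is increasing and $\alpha$-Lipschitz, and the $z_i$ of these queues decrease by at most $k$ in total. Thus $Q$ drops by at most $k(p+2\alpha/N)$ during the sends.

Let $\Delta Q$ be the net change of $Q$ over the phase. By the previous paragraph, the probes increase $Q$ by at most $\Delta Q+k(p+2\alpha/N)$. Each probe starts at some $z$ with $\Phi(z)\geq p-\alpha/N$. When we sum~\eqref{eq:probe} over the $k$ probes, the terms $kp$ cancel, and we obtain
\begin{equation}
\label{eq:phase}
\frac{\text{profit of $A$ in the phase}}{B}\leq\sum_{\text{final values }v}h(v)+\frac{3\alpha k}{N}+\Delta Q .
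\end{equation}

By the choice of $N$, we have $3\alpha/N\leq\delta g(v)/2$ for every $v\in W$. Summing~\eqref{eq:phase} over all phases therefore gives
\[
A(\sigma)\leq(1-\delta/2)\,g(S)+Bm\alpha .
\]
Each phase adds at least $B\mu$ to $g(S)$, and the number of phases is arbitrary. Hence $g(S)-A(\sigma)$ is unbounded, and $A$ does not respect $F$.
\end{proof}

\section{Details from Section~\ref{sec:deterministic}}
\label{app:deterministic}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Write $\beta=1-\varepsilon$. If $R$ decides to accept a packet at queue $i$, then $\pi(d_i)<\alpha$, so $d_i<\ln(1+\alpha)/\varepsilon=\varepsilon B$. Thus $n_i=d_i+\beta y_i<B$, and there is room for the packet. A queue with positive excess is non-empty, because $n_i\geq d_i$. So $R$ is valid.

The function $\pi$ is non-decreasing, and $1+\pi(d)=\max\{1,e^{\varepsilon d}\}$. Hence
\begin{equation}
\label{eq:pi}
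1+\pi(d+1)\leq e^{\varepsilon}\,(1+\pi(d))\qquad\text{for all real }d .
\end{equation}
We use the potential $P=\sum_i\int_{-\infty}^{d_i}\pi(u)\,du$. It is initially zero and never negative.

\smallskip\noindent
{\em Arrival $(i,v)$.} Let $A$ accept the fraction $a$. Let $d$ be the excess on which $R$ bases its decision, so that the excess before the event was $d+\beta a$. If $R$ rejects, then $\pi(d)\geq v$ and $\Delta P\leq-\beta a\,\pi(d)$, so
\[
\beta av+\Delta P\leq0 .
\]
If $R$ accepts, the excess rises from $d+\beta a$ to $d+1$. By~\eqref{eq:pi}, together with $\pi(d)<v$ and $v\geq1$, we have $\pi(d+1)\leq(2e^\varepsilon-1)v$. Therefore
\[
\beta av+\Delta P\leq\beta av+(1-\beta a)(2e^\varepsilon-1)v\leq(2e^\varepsilon-1)v .
\]

\smallskip\noindent
{\em Send.} The move of $A$ raises the excesses by at most $\beta$ in total. Let $d$ be the greatest excess after this move. Then the move raises $P$ by at most $\beta\pi(d)$. If $d\leq0$, this is zero, and the move of $R$ does not raise $P$. If $d>0$, then $R$ transmits a packet and, by~\eqref{eq:pi}, lowers $P$ by at least
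\[
\pi(d-1)\geq e^{-\varepsilon}(1+\pi(d))-1\geq\beta\pi(d)-\varepsilon .
\]
So the sends raise $P$ by at most $\varepsilon$ per packet transmitted by $R$. All values are at least $1$, so there are at most $R(\sigma)$ such packets.

\smallskip
Summing over all events gives $\beta A(\sigma)\leq(2e^\varepsilon-1+\varepsilon)R(\sigma)$. For $\varepsilon\leq1/2$ we have $e^\varepsilon\leq1+1.3\varepsilon$, and $(1+3.6\varepsilon)/(1-\varepsilon)\leq1+10\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
{\em Upper bound.} Let $c$ be sufficient. The algorithm accepts a packet of value $v$ at a queue of length $n$ if and only if $v>x_n$, and it always transmits from a longest queue. No queue overflows, since $x_n\geq\alpha$ for some $n\leq B$. Let $n_i$ be the length of queue $i$, and let $f_i$ be the number of free positions in queue $i$ of an optimal offline algorithm $O$. We use the potential
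\[
P=\sum_i\Big(f_i\,x_{n_i}+\sum_{j=1}^{n_i}x_j\Big),
\]
which is initially zero and never negative. At each event we bound the profit of $O$ plus $\Delta P$.

Consider an arrival of value $v$ at a queue with $n_i=n$ and $f_i=f$. If the algorithm rejects, this quantity is $0$ or $v-x_n\leq0$. If it accepts, then $v>x_n$, so $\nu(x_n)\leq v$ and $D=x_{n+1}-x_n\leq cv/B$. The quantity equals $v+fD$ if $O$ accepts, and $x_n+(f+1)D$ if $O$ rejects. Both are at most $((1+1/B)c+1)\,v$.

At a send, let $n$ be the greatest queue length of the algorithm, and let $O$ move first. Its move raises $P$ by at most $x_n$, and the move of the algorithm lowers $P$ by at least $x_n$. Hence the algorithm is $((1+1/B)c+1)$-competitive. Taking the infimum over $c$ gives the bound.

\smallskip\noindent
{\em Lower bound.} Let $0<c<s_B$ and $\delta>0$. Then $x_n<\alpha$ for all $n\leq B$, so we can choose $u_n\in V$ with $x_n<u_n\leq(1+\delta)\nu(x_n)$. The adversary uses one queue. It offers $u_n$ whenever the algorithm holds $n$ packets, until $B$ consecutive offers have been rejected. This happens at some length $n\leq B$. The profit of the algorithm in this burst is at most
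\[
\sum_{j<n}u_j\leq(1+\delta)\sum_{j<n}\nu(x_j)=(1+\delta)\frac{Bx_n}c<\frac{1+\delta}{c}\,Bu_n,
\]
whereas an offline algorithm gains $Bu_n\geq B$ from the last $B$ offers. The adversary then issues $B$ sends and repeats. So the ratio is at least $c/(1+\delta)$, and we let $\delta\to0$ and $c\to s_B$.

\smallskip\noindent
{\em The case $V=[1,\alpha]$.} The sequence~\eqref{eq:discrete} reaches $1$ within $B/c+1$ steps. Each later step multiplies it by $1+c/B$. Since $1/\ln(1+t)\leq1/t+1/2$ for $t>0$, it reaches $\alpha$ within a further $(B/c+1/2)\ln\alpha+1$ steps. Hence $c$ is sufficient whenever $(1+\ln\alpha)B/c+\frac12\ln\alpha+2\leq B$, which gives the stated bound on $s_B$.
\end{proof}

\end{document}
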